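# SHARP CONTROL CONDITIONS FOR NONCOMMUTING STRICTLY ASYMPTOTICALLY PSEUDOCONTRACTIVE MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{i_n}^{s_n}x_n$ for finitely many, not necessarily commuting, $k$-strictly asymptotically pseudocontractive mappings with a common fixed point. We assume that $\inf\alpha_n>k$ and that the asymptotic constants satisfy $\sum(1-\alpha_n)r_{s_n}<\infty$. The length of a block of indices is the sum of its steps $1-\alpha_n$. We prove weak convergence when the total length is infinite and the steps and exponents of each mapping damp any given nontrivial plane rotation on all sufficiently long blocks. For the cyclic scheme, prescribed bounds $\tau_j\ge2$ on the lengths of successive damping blocks guarantee weak convergence for all families if and only if $\sup\tau_j<\infty$. On boundedly compact domains they guarantee strong convergence if and only if $\sum1/\tau_j=\infty$. For the cyclic scheme with monotone control, $\sum(1-\alpha_n)=\infty$ is necessary and sufficient for weak convergence to a common fixed point for all families.

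**Keywords:** strictly asymptotically pseudocontractive mapping, cyclic algorithm, control sequence, common fixed point, weak convergence, Kronecker set.

**Mathematics Subject Classification:** 47H09, 47H10, 47J26.

## 1. INTRODUCTION AND PRELIMINARIES

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(T)$ is the fixed point set of $T\colon C\to C$. Two classes of mappings will be used.

(1) $T$ is *uniformly $L$-Lipschitzian* if $\|T^sx-T^sy\|\le L\|x-y\|$ for all $x,y\in C$ and $s\ge0$.

(2) $T$ is *$k$-strictly asymptotically pseudocontractive* [4], where $0\le k<1$, if there are numbers $0\le r_s\to0$ with

$$\|T^sx-T^sy\|^2\le(1+r_s)^2\|x-y\|^2+k\|(x-T^sx)-(y-T^sy)\|^2\tag{1.1}$$

for all $x,y\in C$ and $s\ge1$. The case $k=0$ gives the asymptotically nonexpansive mappings.

For Mann's iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n$, a divergent series is enough for weak convergence. Reich [8] proved this for nonexpansive mappings with a fixed point. Marino and Xu [5] proved it for $k$-strict pseudocontractions, assuming $k<\alpha_n<1$ and $\sum(\alpha_n-k)(1-\alpha_n)=\infty$. Acedo and Xu [1] studied a cyclic version for finite families.

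For asymptotic classes one replaces $T$ by $T^n$, following Schu [11] (see also [12]). The standard results then keep the control away from the endpoints.

**Theorem 1.1** (Kim and Xu [2]). *Let $T$ satisfy (1.1) with $\sum r_s<\infty$ and $F(T)\ne\emptyset$. If $k+\epsilon<\alpha_n<1-\epsilon$ for some $\epsilon>0$, then the iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)T^nx_n$ converges weakly to a fixed point of $T$.*

Now let $T_0,\dots,T_{N-1}\colon C\to C$ satisfy (1.1). By taking maxima, we may use the same $k$ and $r_s$ for all of them. Given $x_1\in C$, indices $i_n\in\{0,\dots,N-1\}$ and integers $s_n\ge1$, put

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{i_n}^{s_n}x_n,\qquad n\ge1.\tag{1.2}$$

The *cyclic scheme* is the case $i_n=(n-1)\bmod N$, $s_n=\lceil n/N\rceil$. Up to the numbering of the iterates, it is scheme (1.12) of Saluja [10].

**Theorem 1.2** ([10, Theorem 2.1]; see also [7]). *Suppose that the $T_i$ have a common fixed point, each $\mathrm{Id}-T_i$ is demiclosed at zero, $\sum r_s<\infty$, and $k+\epsilon<\alpha_n<1-\epsilon$ for some $\epsilon>0$. Then the cyclic scheme converges weakly to a common fixed point.*

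Banach space versions, which we do not use, are considered in [6, 14, 15].

Once powers are used, a divergence condition as in [5] cannot suffice by itself. Take $N=1$ and $Tx=-x$ on $\mathbb R$, with $\alpha_n=1/2$ for even $n$ and $\alpha_n=1-4^{-n}$ for odd $n$. Then $\sum\alpha_n(1-\alpha_n)=\infty$, but the cyclic scheme started at $1$ has a nonzero limit.

Our aim is to find a condition that does suffice for arbitrary families, and to show that it is sharp. Write $\lambda_n=1-\alpha_n$. The standing assumption is

$$F:=\bigcap_iF(T_i)\ne\emptyset,\qquad k+\epsilon\le\alpha_n\le1\ \text{ for some }\epsilon>0,\qquad\sum_n\lambda_nr_{s_n}<\infty.\tag{A}$$

Let $\mathbb T$ be the unit circle. An *interval* is a finite set of consecutive positive integers. For an interval $I$ and $z\in\mathbb T$, put

$$\Lambda(I)=\sum_{n\in I}\lambda_n,\qquad\Phi_i(I,z)=\sum_{n\in I,\ i_n=i}\lambda_n|1-z^{s_n}|^2.$$

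Since $|\alpha_n+\lambda_nz^s|^2=1-\alpha_n\lambda_n|1-z^s|^2$, the sum $\Phi_i(I,z)$ measures how strongly the steps assigned to $T_i$ would damp the plane rotation $z$. Our condition is the following.

**(W$_i$)** For every $z\in\mathbb T\setminus\{1\}$ there is $\tau=\tau(z)$ such that $\Phi_i(I,z)\ge1$ whenever $\Lambda(I)\ge\tau$.

No uniformity in $z$ is required. The bound $1$ may be replaced by any $c(z)>0$, because an interval with $\Lambda\ge l(\tau+1)$ contains $l$ disjoint intervals with $\Lambda\ge\tau$.

We write $\rightharpoonup$ for weak convergence and $\omega_w(x_n)$ for the set of weak cluster points. We also put $\rho_s=(1+r_s)^2-1$ and $R_n=\|x_n-T_{i_n}^{s_n}x_n\|$.

Four lemmas are needed. The first two are standard (compare [2, 10]).

**Lemma 1.3.** *Let $T$ satisfy (1.1), and let $y_j\rightharpoonup u$ in $C$.*

(i) *$T$ is uniformly $L$-Lipschitzian with $L=(1+\sup r_s+\sqrt k)/(1-\sqrt k)$.*

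(ii) *If $y_j-T^{t_j}y_j\to0$ and $v=u-T^{t_j}u$ does not depend on $j$, then $(1-k)\|v\|^2\le\limsup_j\rho_{t_j}\|y_j-u\|^2$.*

(iii) *If $y_j-T^qy_j\to0$ for some $q\ge1$, then $T^qu=u$.*

*Proof.* Taking square roots in (1.1) gives

$$\|T^sx-T^sy\|\le(1+r_s+\sqrt k)\|x-y\|+\sqrt k\,\|T^sx-T^sy\|,$$

which proves (i). With $A_s=\mathrm{Id}-T^s$, inequality (1.1) reads

$$(1-k)\|A_sx-A_sy\|^2\le2\langle A_sx-A_sy,x-y\rangle+\rho_s\|x-y\|^2.\tag{1.3}$$

Taking $x=y_j$, $y=u$, $s=t_j$ and letting $j\to\infty$ proves (ii).

In (iii) we have $\|y_j-T^{lq}y_j\|\le lL\|y_j-T^qy_j\|\to0$ for each $l$. By (ii) with $t_j=lq$, it follows that $T^{lq}u\to u$ as $l\to\infty$. Continuity of $T^q$ gives $T^qu=u$. □

**Lemma 1.4.** *Assume (A). Then $\lim\|x_n-p\|$ exists for every $p\in F$, and $\sum\lambda_nR_n^2<\infty$. For $m,n$ in an interval $I$,*

$$\|x_n-x_m\|^2\le\Lambda(I)\sum_{l\in I}\lambda_lR_l^2.\tag{1.4}$$

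*If $\omega_w(x_n)\subset F$, then $\{x_n\}$ converges weakly.*

*Proof.* By (1.3) with $y=p$,

$$\|x_{n+1}-p\|^2\le(1+\lambda_n\rho_{s_n})\|x_n-p\|^2-\lambda_n(\alpha_n-k)R_n^2.$$

Since $\sum\lambda_n\rho_{s_n}<\infty$ and $\alpha_n-k\ge\epsilon$, the first two claims follow. Inequality (1.4) follows from $\|x_{l+1}-x_l\|=\lambda_lR_l$ and the Cauchy–Schwarz inequality.

Finally, let $p,p'\in F$ be weak cluster points. Then $\langle x_n,p-p'\rangle$ converges, and its limit equals both $\langle p,p-p'\rangle$ and $\langle p',p-p'\rangle$. Hence $p=p'$. □

The usual argument compares two consecutive powers of $T$. The next lemma replaces it and needs damping only on one arc, however small.

**Lemma 1.5.** *Let $T\colon C\to C$ be uniformly $L$-Lipschitzian with a fixed point, and let $\{y_m\}\subset C$ be bounded. Let $\mu_m$ be finitely supported nonnegative measures on the positive integers, of mass at most $\tau$, such that*

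$$\sum_s\mu_m(s)\|y_m-T^sy_m\|^2\to0.$$

*Suppose that there is a nonempty open arc $J\subset\mathbb T$ on which $f_m(z):=\sum_s\mu_m(s)|1-z^s|^2\ge1$ for all $m$. Then $y_m-T^qy_m\to0$ for some integer $q\ge1$.*

*Proof.* Choose an integer $Q$ with $2\pi/Q$ smaller than the length of $J$, and put $q=Q!$. If $z^q\ne1$, the order of $z$ is infinite or exceeds $Q$. Hence some positive power of $z$ lies in $J$.

Fix $\delta\in(0,1)$. The compact set $\{z:|1-z^q|\ge\delta\}$ is covered by the open sets $\{z:z^l\in J\}$, $1\le l\le l_0$, for some $l_0$. Since $f_m(z^l)\le l^2f_m(z)$, we obtain, with $D=4l_0^2$,

$$|1-z^q|^2\le\delta^2+Df_m(z)\qquad(z\in\mathbb T,\ m\ge1).\tag{1.5}$$

Choose $0<\eta_m\to0$ with $\sum_s\mu_m(s)\|y_m-T^sy_m\|^2\le\eta_m^4$. Fix a large $m$ and drop it from the notation. Let

$$S=\{s\in\operatorname{supp}\mu:\|y-T^sy\|\le\eta\}.$$

The complement of $S$ has measure at most $\eta^2$, while $\mu$ has mass at least $1/4$. So $S\neq\emptyset$, and (1.5) gives

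$$|1-z^q|^2\le\delta^2+4D\eta^2+D\sum_{s\in S}\mu(s)|1-z^s|^2.\tag{1.6}$$

Put $b=\max S$ and define the $b$-periodic sequence $a(j)=T^{\,j\bmod b}y$. We have $\|T^{t+b}y-T^ty\|\le L\eta$ for all $t\ge0$, so

$$\|a(t)-T^ty\|\le\lfloor t/b\rfloor L\eta.$$

Consequently, for $0\le j<b$,

$$\|a(j+s)-a(j)\|\le2L\eta\quad(s\in S),\qquad\|a(j+q)-T^{j+q}y\|\le qL\eta.\tag{1.7}$$

In the complexification of $H$, write $a(j)=\sum_{z^b=1}z^j\hat a(z)$. Parseval's identity gives

$$\frac1b\sum_{j=0}^{b-1}\|a(j+s)-a(j)\|^2=\sum_{z^b=1}|1-z^s|^2\|\hat a(z)\|^2,\qquad\sum_{z^b=1}\|\hat a(z)\|^2\le B^2,$$

where $B=\sup_{m,t}\|T^ty_m\|<\infty$. Multiply (1.6) by $\|\hat a(z)\|^2$, sum over $z$, and use (1.7). This yields some $0\le j<b$ with

$$\|a(j+q)-a(j)\|^2\le(\delta^2+4D\eta^2)B^2+4D\tau L^2\eta^2.$$

Applying $T^{b-j}$ carries this estimate back to $y$:

$$\begin{aligned}\|y-T^qy\|&\le(1+L)\eta+\|T^by-T^{b+q}y\|\\&\le(1+L)\eta+L\big(\|a(j+q)-a(j)\|+qL\eta\big).\end{aligned}$$

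Therefore $\limsup_m\|y_m-T^qy_m\|\le LB\delta$. Since $q$ does not depend on $\delta$, the lemma follows. □

**Lemma 1.6.** *Let $T\colon C\to C$ be uniformly $L$-Lipschitzian. Suppose that $y\in C$ has a relatively compact orbit, $\inf_{s\ge1}\|T^sy-y\|=0$, and $Ty\ne y$. Then there are $z\in\mathbb T\setminus\{1\}$, $c>0$ and a relatively open neighbourhood $V$ of $y$ in $C$ such that*

$$\|x-T^sx\|\ge c|1-z^s|\qquad(x\in V,\ s\ge1).$$

*Proof.* Let $K$ be the orbit closure of $y$, and let $G$ be the uniform closure of $\{T^s|_K:s\ge0\}$. By the Arzelà–Ascoli theorem, $G$ is a compact commutative semigroup with identity.

Choose $m_j\ge1$ with $T^{m_j}y\to y$. Since $\|T^{m_j}T^ty-T^ty\|\le L\|T^{m_j}y-y\|$, we have $T^{m_j}\to\mathrm{Id}$ uniformly on $K$. A cluster point of $T^{m_j-1}$ is therefore an inverse of $T$ in $G$. By compactness, the invertible elements form a closed set and inversion is continuous. Thus $G$ is a compact abelian group.

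The continuous function $g\mapsto gy$ is not constant. Hence there are a unit vector $v\in H$ and a nontrivial character $\chi$ of $G$ with

$$\gamma:=\int_G\overline{\chi(g)}\,\langle gy,v\rangle\,dg\ne0.$$

Put $z=\chi(T)$. The powers of $T$ are dense in $G$, so $z\ne1$. For $x\in C$ let

$$\varphi_n(x)=\frac1n\sum_{j=0}^{n-1}z^{-j}\langle T^jx,v\rangle.$$

The averages of the point masses at $T^0,\dots,T^{n-1}$ converge to Haar measure, since each weak* cluster point is invariant under $T$ and hence under $G$. So $\varphi_n(y)\to\gamma$.

Each $\varphi_n$ is $L$-Lipschitzian. All orbits are bounded, so $\varphi_n(T^sx)-z^s\varphi_n(x)\to0$ for fixed $s$ and $x$. Letting $n\to\infty$, we get

$$|1-z^s|\,\big(|\gamma|-L\|x-y\|\big)\le L\|x-T^sx\|.$$

Take $c=|\gamma|/(2L)$ and $V=\{x\in C:\|x-y\|<c\}$. □

## 2. MAIN RESULTS

**Theorem 2.1.** *Let $T_0,\dots,T_{N-1}\colon C\to C$ be $k$-strictly asymptotically pseudocontractive, and let $\{x_n\}$ be given by (1.2). Assume (A) and $\sum\lambda_n=\infty$. If (W$_i$) holds for an index $i$, then $\omega_w(x_n)\subset F(T_i)$. If it holds for every $i$, then $\{x_n\}$ converges weakly to a common fixed point.*

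*Proof.* By Lemma 1.4, it suffices to prove the first assertion. Write $T=T_i$.

*Step 1: freezing the iterate.* Fix $\tau\ge1$. Let $W_m$ be the shortest interval starting at $m$ with $\Lambda(W_m)\ge\tau$, so that $\Lambda(W_m)\le\tau+1$. Put

$$\mu_m^\tau(s)=\sum_{n\in W_m,\ i_n=i,\ s_n=s}\lambda_n,\qquad E_m=\sum_{n\ge m}\lambda_nR_n^2.$$

For $n\in W_m$ with $i_n=i$, inequality (1.4) gives

$$\|x_m-T^{s_n}x_m\|\le R_n+(1+L)\sqrt{(\tau+1)E_m}.$$

Since $E_m\to0$ and $\sum\lambda_n\rho_{s_n}<\infty$, for every fixed $\tau$ we have

$$\sum_s\mu_m^\tau(s)\big(\|x_m-T^sx_m\|^2+\rho_s\big)\to0\qquad(m\to\infty).\tag{2.1}$$

*Step 2: weak cluster points are periodic.* For $\tau=1,2,\dots$, the sets

$$\{z\in\mathbb T:\ \Phi_i(I,z)\ge1\text{ whenever }\Lambda(I)\ge\tau\}$$

are closed, and by (W$_i$) they cover $\mathbb T\setminus\{1\}$. By Baire's theorem, one of them contains an open arc. For this $\tau$, Lemma 1.5 applies to $x_m$ and $\mu_m^\tau$. It gives $q\ge1$ with $x_m-T^qx_m\to0$.

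Let $x_{m_j}\rightharpoonup u$. Then $T^qu=u$ by Lemma 1.3(iii).

*Step 3: the period is one.* Let $d$ be the least period of $u$, and suppose that $d>1$. Let $z$ be a primitive $d$-th root of unity, and take $\tau\ge1$ as in (W$_i$) for this $z$. The quantity $|1-z^s|^2$ is at most $4$ and vanishes when $d\mid s$. Hence

$$\mu_m^\tau(\{s:d\nmid s\})\ge1/4\qquad\text{for all }m.$$

By (2.1), there are integers $t_j$, not divisible by $d$, such that

$$x_{m_j}-T^{t_j}x_{m_j}\to0,\qquad\rho_{t_j}\to0.$$

After passing to a subsequence, $t_j\equiv a\pmod d$ with $0<a<d$. Then $u-T^{t_j}u=u-T^au$ for all $j$, and Lemma 1.3(ii) gives $T^au=u$. This contradicts the minimality of $d$. Thus $Tu=u$. □

Recall that $C$ is *boundedly compact* if its closed bounded subsets are compact. On such domains the damping intervals may grow.

**Theorem 2.2.** *Let $C$ be boundedly compact, let $T_0,\dots,T_{N-1}\colon C\to C$ satisfy (1.1), and assume (A). Suppose that for every nonempty finite set $Z\subset\mathbb T\setminus\{1\}$ there are pairwise disjoint intervals $I_j$ such that*

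$$\inf_j\Phi_i(I_j,z)>0\quad\text{for all }i\text{ and all }z\in Z,\qquad\sum_j\frac1{\Lambda(I_j)}=\infty.$$

*Then the sequence (1.2) converges strongly to a common fixed point.*

*Proof.* Let $\Omega$ be the nonempty compact set of strong cluster points of $\{x_n\}$. By Lemma 1.4, it suffices to show that $\Omega\cap F\neq\emptyset$. Suppose otherwise.

The set

$$K=\{y\in\Omega:\ \inf_{s\ge1}\|T_i^sy-y\|=0\text{ for every }i\}$$

is compact, because each infimum is a Lipschitz function of $y$. Every point of $K$ is moved by some $T_i$, and all orbits are relatively compact. By Lemma 1.6, $K$ is covered by finitely many relatively open sets $V_t$, with associated $i(t)$, $z_t\ne1$ and $c_t>0$, such that

$$\|x-T_{i(t)}^sx\|\ge c_t|1-z_t^s|\qquad(x\in V_t,\ s\ge1).\tag{2.2}$$

Let $Z$ consist of $-1$ and the points $z_t$, and take the corresponding intervals $I_j$. The numbers $E_j=\sum_{n\in I_j}\lambda_nR_n^2$ are summable and $\sum1/\Lambda(I_j)=\infty$. Hence $\liminf\Lambda(I_j)E_j=0$. By (1.4) and compactness, after passing to a subsequence there is $y\in\Omega$ with

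$$\max_{n\in I_j}\|x_n-y\|\to0.$$

For each $i$, the indices $n\in I_j$ with $i_n=i$ have total weight at least $\Phi_i(I_j,-1)/4$, which is bounded away from zero. Since $E_j\to0$, the least value of $R_n$ over these indices tends to zero. Therefore $y\in K$, and so $y\in V_t$ for some $t$.

For large $j$, inequality (2.2) now gives $c_t^2\Phi_{i(t)}(I_j,z_t)\le E_j\to0$. This contradicts the choice of the $I_j$. □

Both theorems are sharp already for the cyclic scheme. To state this we need a definition.

**Definition 2.3.** Let $\tau_j\ge2$ for $j\ge1$. A control sequence for the cyclic scheme is *$\{\tau_j\}$-admissible* if the positive integers can be partitioned into successive intervals $I_1,I_2,\dots$ such that $\Lambda(I_j)\le\tau_j$ for all $j$, and $\inf_j\Phi_i(I_j,z)>0$ for all $i$ and all $z\in\mathbb T\setminus\{1\}$.

**Theorem 2.4.** *Fix numbers $\tau_j\ge2$. Consider all cyclic schemes for finite families of strictly asymptotically pseudocontractive mappings that satisfy (A) and have a $\{\tau_j\}$-admissible control.*

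(a) *All of them converge weakly to a common fixed point if and only if $\sup_j\tau_j<\infty$.*

(b) *All of those with boundedly compact domain converge strongly to a common fixed point if and only if $\sum_j1/\tau_j=\infty$.*

*When the relevant condition fails, there is a counterexample with two linear isometries and $\alpha_n\in\{1/2,1\}$. In (b) it lies in $\mathbb R^3$.*

*Proof.* Admissibility implies $\inf_j\Lambda(I_j)>0$, so $\sum\lambda_n=\infty$. If $\sup\tau_j<\infty$, the number of intervals $I_j$ contained in $I$ tends to infinity with $\Lambda(I)$. Hence every (W$_i$) holds, and Theorem 2.1 gives sufficiency in (a). Sufficiency in (b) follows from Theorem 2.2.

For necessity, take $N=2$, $C=H$ and linear isometries $T_0,T_1$. Then $k=0$, $r_s=0$ and $0\in F$. We build the control by successively choosing the indices at which $\lambda_n=1/2$, and we put $\lambda_n=0$ elsewhere. Every step is nonexpansive, so errors made at different stages at most add up. We use two kinds of moves.

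A *double step for $T_i$* uses $T_i^s$ and then $T_i^{s+1}$. It contributes $1$ to $\Lambda$. It contributes at least $|1-z|^2/4$ to $\Phi_i$, because

$$|1-z|^2\le2\big(|1-z^s|^2+|1-z^{s+1}|^2\big).\tag{2.3}$$

For the second move, let $a,b$ be orthonormal. Say that $T_i$ *steers* the plane $P=\operatorname{span}(a,b)$ if every rotation of $P$ is a norm limit of restrictions $T_i^s|_P$ with $s\to\infty$. If $U$ rotates $P$ through $\pi/l$ from $a$ towards $b$, then

$$\Big(\frac{\mathrm{Id}+U}2\Big)^la=\cos^l\Big(\frac\pi{2l}\Big)\,b,\qquad1-\cos^l\Big(\frac\pi{2l}\Big)\le\frac{\pi^2}{8l}<\frac2l.$$

So if $T_i$ steers $P$, then $l$ steps with suitable increasing, arbitrarily large exponents carry $a$ to within $2/l$ of $b$. We call this an *$l$-turn* from $a$ to $b$. It contributes $l/2$ to $\Lambda$.

*Necessity in (b).* Suppose that $\sum1/\tau_j<\infty$. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. Let $T_0$ and $T_1$ be rotations about $e_1$ and $e_2$, respectively, through irrational multiples of $\pi$. Each steers the plane orthogonal to its axis.

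Put $l_j=\lfloor(\tau_j-2)/2\rfloor$. Choose $j_0$ such that $l_j\ge1$ for $j\ge j_0$ and $\sum_{j\ge j_0}8/l_j<1/4$. For $j<j_0$, let $I_j$ consist of one double step for each mapping. For $j\ge j_0$, let it consist of:

1. a double step for $T_0$, which fixes $e_1$;
2. $l_j$-turns from $e_1$ to $e_3$ by $T_1$, and from $e_3$ to $e_2$ by $T_0$;
3. a double step for $T_1$, which fixes $e_2$;
4. $l_j$-turns from $e_2$ to $e_3$ by $T_0$, and from $e_3$ to $e_1$ by $T_1$.

These intervals have $\Lambda(I_j)=2+2l_j\le\tau_j$, and the earlier ones have $\Lambda(I_j)=2$. So the control is admissible.

All the maps $(\mathrm{Id}+T_i^s)/2$ are invertible. We can therefore choose $x_1$ so that the iterate at the start of $I_{j_0}$ is $e_1$. The sequence then comes within $1/4$ of each of $e_1$ and $e_2$ infinitely often, so it diverges.

*Necessity in (a).* Suppose that $\sup\tau_j=\infty$. We use the existence of a Cantor set $K\subset\mathbb T$ that is a Kronecker set [9, Theorem 5.2.2]. This means that every continuous function $K\to\mathbb T$ is a uniform limit of functions $z^s$ with $s\in\mathbb Z$.

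The exponents can be taken positive and arbitrarily large. Indeed, by approximating constants close to but different from $1$, we find nonzero integers $t_j$ with $z^{t_j}\to1$ uniformly on $K$. Since $K$ is infinite, $|t_j|\to\infty$, and we may add $|t_j|$ to any given exponent.

Identify $K$ homeomorphically with $\{-1,1\}^{\mathbb N}$. Let $h_m$ be the coordinate functions and $\sigma$ the fair coin-tossing measure. Regard the complex space $L^2(K,\sigma)$ as a real Hilbert space, and let

$$H=L^2(K,\sigma)\oplus\ell^2.$$

Put $u=1$ and $f_m=\mathrm ih_m$ in the first summand, and let $\{g_m\}$ be the standard basis of the second. All these vectors are orthonormal.

Let $T_0$ be multiplication by $z$ on the first summand and the identity on the second. Multiplication by $e^{\mathrm i\theta h_m}$ rotates $\operatorname{span}(u,f_m)$ through $\theta$. Hence $T_0$ steers each of these planes.

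Put $l_m=2^{m+7}$, and choose $0=j_0<j_1<j_2<\cdots$ with $\tau_{j_m}\ge2+2l_m$ for $m\ge1$. Choose irrational multiples $\gamma_m$ of $\pi$ with $0<\gamma_m\le2^{-m-4}/j_m$. Let $T_1$ rotate each plane $\operatorname{span}(f_m,g_m)$ through $\gamma_m$ and fix the orthogonal complement of these planes. Then $T_1$ steers each of them.

Start from $x_1=g_1$. For $j_{m-1}<j\le j_m$, the interval $I_j$ begins with a double step for $T_0$, which fixes $g_m$. Next comes a double step for $T_1$, with $s$ chosen so that $\|T_1^sg_m-g_m\|\le\gamma_m/2$. This moves $g_m$ by at most $\gamma_m$. If $j<j_m$, the interval ends there. If $j=j_m$, it continues with four $l_m$-turns:

$$g_m\xrightarrow{\,T_1\,}f_m\xrightarrow{\,T_0\,}u\xrightarrow{\,T_0\,}f_{m+1}\xrightarrow{\,T_1\,}g_{m+1}.$$

This control is admissible, and the sum of all errors is at most

$$\sum_{m\ge1}\Big(j_m\gamma_m+\frac8{l_m}\Big)\le\frac18.$$

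Thus $\langle x_n,u\rangle$ is within $1/8$ of $0$ infinitely often, and within $1/8$ of $1$ infinitely often. So $\{x_n\}$ does not converge weakly. □

The first assertion of Theorem 2.1 also has a converse for an individual control.

**Theorem 2.5.** *Let $N=2$, with $i_n=0$ for odd $n$ and $i_n=1$ for even $n$. Fix a control with $\alpha_{2j-1}=\alpha_{2j}\in[\epsilon,1]$ for some $\epsilon>0$ and $\sum\lambda_n=\infty$. Fix also the exponents at the odd steps. The following are equivalent.*

(i) *(W$_0$) holds.*

(ii) *$\omega_w(x_n)\subset F(T_0)$ for all exponents at the even steps, all pairs of mappings satisfying (1.1) and (A), and all starting points.*

*Proof.* Theorem 2.1 shows that (i) implies (ii).

Suppose that (W$_0$) fails at $z$. Then there are intervals with $\Phi_0(I,z)<1$ and $\Lambda(I)$ arbitrarily large. Cutting them into pieces gives, for every $\tau\ge1$, arbitrarily late intervals with $\tau\le\Lambda\le\tau+1$ and $\Phi_0$ arbitrarily small. The even indices of an interval carry weight at least $(\Lambda-1)/2$.

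Put $\delta_j=10^{-3}2^{-j}$. By the Cauchy–Schwarz inequality, we can choose disjoint intervals $I_1,I_2,\dots$, in increasing order, with

$$t_j:=\sum_{n\in I_j,\ n\text{ even}}\lambda_n\ge\frac1{\delta_j},\qquad\sum_{n\in I_j,\ n\text{ odd}}\lambda_n|1-z^{s_n}|\le\delta_j.$$

In $\mathbb R^3$, let $T_0$ rotate about $e_1$ through $\arg z$. Identify $e_3^\perp$ with $\mathbb C$ so that $e_1=1$ and $e_2=\mathrm i$. Let $T_1$ be the rotation about $e_3$ that acts on this plane as multiplication by some $\zeta\in\mathbb T$ of infinite order.

Put $\theta_n=2\pi/t_j$ for even $n\in I_j$, and $\theta_n=0$ for all other $n$. For even $n$, choose $s_n$ with $|\zeta^{s_n}-e^{\mathrm i\theta_n}|\le\delta_n$. Let $x_1=v_1=e_1$ and $v_{n+1}=e^{\mathrm i\lambda_n\theta_n}v_n$. Then $v_n$ makes one full turn during each $I_j$ and equals $e_1$ outside these intervals.

The steps of (1.2) are nonexpansive, and $|1-\lambda+\lambda e^{\mathrm i\theta}-e^{\mathrm i\lambda\theta}|\le\lambda\theta^2$ for $0\le\lambda\le1$. Adding the errors gives

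$$\|x_n-v_n\|\le2\sum_j\delta_j+\sum_j\frac{4\pi^2}{t_j}<\frac1{20}.$$

Since $\theta_n\to0$, the vector $e_2$ is a cluster point of $\{v_n\}$. So $\{x_n\}$ has a cluster point outside $F(T_0)=\mathbb Re_1$, and (ii) fails. □

For regular controls, the conditions (W$_i$) reduce to one divergent series. Recall that $T$ is *semi-compact* if every bounded sequence $\{y_n\}\subset C$ with $y_n-Ty_n\to0$ has a strongly convergent subsequence.

**Corollary 2.6.** *Consider the cyclic scheme under (A). Suppose that*

$$\lambda_{n+1}\le M\lambda_n+\delta_n,\qquad\text{where }M\ge1,\ \delta_n\ge0,\ \sum\delta_n<\infty.\tag{2.4}$$

*This holds, in particular, if $\{\alpha_n\}$ is monotone, has bounded variation, or is bounded away from $1$.*

*If $\sum(1-\alpha_n)=\infty$, then $x_n-T_ix_n\to0$ for all $i$, and $\{x_n\}$ converges weakly to a common fixed point. The convergence is strong if some $T_i$ is semi-compact. If $\sum(1-\alpha_n)<\infty$, convergence to a common fixed point fails for some family.*

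*Proof.* Let $\Gamma_i(I)$ be the sum of $\min(\lambda_l,\lambda_{l+N})$ over all $l$ with $i_l=i$ and $l,l+N\in I$.

If $n\in I$ is not among the first $2N$ elements of $I$, there is exactly one such $l$ with $n-2N<l\le n-N$. By (2.4),

$$\lambda_n\le M^{2N}\Big(\min(\lambda_l,\lambda_{l+N})+\sum_{n-2N<t<n}\delta_t\Big).$$

Each $l$ arises from at most $N$ values of $n$. Hence

$$\Lambda(I)\le2N+NM^{2N}\Big(\Gamma_i(I)+2\sum_t\delta_t\Big).\tag{2.5}$$

Since $s_{l+N}=s_l+1$, inequality (2.3) gives $4\Phi_i(I,z)\ge|1-z|^2\Gamma_i(I)$. So every (W$_i$) holds, and Theorem 2.1 applies when $\sum\lambda_n=\infty$.

By (2.5), we can choose $\tau$ in (2.1) so that $\Gamma_i(W_m)\ge1$ for all $m$. Then (2.1) gives exponents $t_m$ with $x_m-T_i^{t_m}x_m\to0$ and $x_m-T_i^{t_m+1}x_m\to0$. Therefore

$$\|x_m-T_ix_m\|\le\|x_m-T_i^{t_m+1}x_m\|+L\|T_i^{t_m}x_m-x_m\|\to0.$$

If some $T_i$ is semi-compact, a subsequence converges strongly to the weak limit $p\in F$. Lemma 1.4 then gives $x_n\to p$.

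Finally, if $\sum\lambda_n<\infty$, take all $T_i=0$ on $\mathbb R$ and $x_1=1$. Then $x_n\to\prod\alpha_n>0$, which is not a fixed point. □

**Remark 2.7.** Corollary 2.6 contains Theorems 1.1 and 1.2, and also Theorems 2.2 and 2.4 of [10]. It allows $\alpha_n\to1$, and then $\sum r_s$ may diverge. For example, $\lambda_n=(1-k)/(2n)$ works whenever $r_s=O((\log s)^{-2})$. That demiclosedness need not be assumed was already known [2].

**Remark 2.8.** Theorem 2.1 applies even if no two consecutive powers are ever used. In the cyclic scheme, let $\lambda_n=(1-k)/2$ when $s_n$ is a perfect square, and $\lambda_n=0$ otherwise. Three successive squares $a<b<c$ satisfy $a-2b+c=2$, so

$$|1-z^2|\le|1-z^a|+2|1-z^b|+|1-z^c|.$$

This verifies (W$_i$) for $z\ne\pm1$, and the odd squares verify it for $z=-1$. Hence weak convergence holds whenever $F\ne\emptyset$ and $\sum_jr_{j^2}<\infty$.

**Remark 2.9.** The series $\sum1/\tau_j$, and the selection of intervals on which the iterate hardly moves, come from the theory of quasi-cyclic orders; see Tseng [13]. Turning a vector through many small angles with little loss of norm is familiar from products of projections; see Kopecká and Paszkiewicz [3].

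**Remark 2.10.** Sharpness is meant in the senses of Theorems 2.4 and 2.5 and Corollary 2.6. We do not claim that (W$_i$) is necessary for convergence when the weights and exponents of all the mappings are fixed. The lower bound $\alpha_n\ge k+\epsilon$ of [10] is retained throughout.
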